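\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Dedukti}{\textsc{Dedukti}}
\newcommand{\UPP}{\textbf{UPP}}
\newcommand{\SU}{\Sigma_{\mathit{UPP}}}
\newcommand{\Type}{\mathbf{Type}}
\newcommand{\Kind}{\mathbf{Kind}}
\newcommand{\srt}{\mathbf{s}}
\newcommand{\Level}{\mathit{Level}}
\newcommand{\El}{\mathit{El}}
\newcommand{\lz}{\mathtt{z}}
\newcommand{\ls}{\mathtt{s}}
\newcommand{\WF}{\ \textup{\texttt{well-formed}}}
\newcommand{\red}{\hookrightarrow}
\newcommand{\reds}{\hookrightarrow^{*}}
\newcommand{\tr}[1]{#1^{\bullet}}
\newcommand{\rul}[1]{\textup{\texttt{#1}}}

\title{Correctness of proof predicativization without confluence}
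\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Felicissimo, Blanqui and Barnawal gave a partial algorithm that translates impredicative proofs into a predicative theory with universe polymorphism. Their main theorem says that whenever the algorithm returns a signature, this signature is well-formed. Its proof relies on the confluence of orthogonal higher-order rewrite systems, on a Church--Rosser property modulo the equations of universe levels, and on a careful tracking of level variables.

We give a proof that needs none of these. Injectivity of dependent products, for which confluence was used, follows from an explicit map on untyped terms that preserves conversion and sends a product to the pair of its components. Level variables are handled by a single substitution, chosen in advance. We take for granted only the basic structural properties of typing. The proof works for any set of equations between levels and any sound unification procedure.
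\end{abstract}

\section{Introduction}

Many formal proofs are written in impredicative proof assistants without really depending on impredicativity. To reuse them in a predicative system such as \textsc{Agda}, one must find a suitable level for each occurrence of a universe, and often let the same lemma be used at several levels.

\paragraph*{Predicativization}
Felicissimo, Blanqui and Barnawal \cite{FBB} do this inside the logical framework \Dedukti{} \cite{dedukti}. Their algorithm replaces universes by unknown levels, collects constraints in the manner of Harper and Pollack \cite{HP}, solves them, and quantifies over the remaining levels. Their main theorem \cite[Section~5]{FBB} states that if the translation $|\Delta|$ of a signature $\Delta$ is defined, then it is well-formed in the target theory \UPP.

\paragraph*{The known proof}
The algorithm reduces types, so its correctness depends on subject reduction, and through it on the injectivity of dependent products. In \cite{FBB}, reduction is first shown confluent by the theorem on orthogonal combinatory reduction systems \cite{CRS}. It is then shown to commute with the level equations, and the two facts are combined into a Church--Rosser property modulo these equations. This requires that only levels be substituted for level variables. The journal version \cite{FB} reworks the encoding but keeps the route through confluence, and builds the restriction into the syntax. The second half of the proof in \cite{FBB} is an induction in which each judgment declares exactly its own level variables, so that contexts must repeatedly be enlarged and shrunk.

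\paragraph*{Our contribution}
We prove the theorem of \cite{FBB}, for the same algorithm and the same typing rules, and simplify both halves. The three results on rewriting are replaced by a direct calculation (Lemma~\ref{lem:conv}) that checks each generator of conversion separately and never compares two reductions. The induction is carried out with one fixed list of level variables (Lemma~\ref{lem:sound}), which removes all eight context-shrinking steps of the original. No lemma of \cite{FBB} is used. The standard passage from injectivity to subject reduction, which \cite{FBB} cites, is written out here.

Our argument never inspects the level equations, so they can be arbitrary. With a small change, it also works without the restriction on level variables, where the Church--Rosser property of \cite{FBB} is false.

\paragraph*{Earlier ideas}
On ordinary variables, abstractions and applications, our map is the unary parametricity translation of Bernardy, Jansson and Paterson \cite{BJP}, with types forgotten. Traversi\'e \cite{Tra} uses a related typed translation to transfer proofs between \Dedukti{} theories, and our Lemma~\ref{lem:conv} follows the pattern of his Propositions~3 and~4. What we add is the clause for products, together with images of the constants that respect it. We do not know of an earlier use of such a map to prove injectivity. Other proofs of injectivity without confluence exist: Barbanera, Fern\'andez and Geuvers \cite{BFG} treat rules on objects (whereas \UPP{} rewrites types to products), Saillard \cite{Sai} gives further criteria, and Carneiro et al.\ \cite{inv} use a semantic method.

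\paragraph*{Outline}
Section~\ref{sec:dk} recalls \Dedukti{} and Section~\ref{sec:look} explains the two ideas. Section~\ref{sec:upp} proves injectivity and subject reduction for \UPP. Section~\ref{sec:alg} recalls the algorithm and proves it correct. Section~\ref{sec:lift} lifts the restriction on level variables.

\section{Dedukti}\label{sec:dk}

The definitions of the framework, the theory and the algorithm are those of \cite{FBB}. Terms, and among them \emph{levels}, are given by
\begin{align*}
A,B,M,N &::= x \mid c \mid M\,N \mid \lambda x{:}A.M \mid \Pi x{:}A.B \mid \Type \mid \Kind,\\
k,l,m &::= i \mid \lz \mid \ls\,l \mid l\sqcup m .
\end{align*}
Here $\lz$, $\ls$ and $\sqcup$ are constants, and $i$ ranges over a set $\mathcal I$ of \emph{level variables}. The other variables are called \emph{ordinary}. The letter $x$ ranges over both classes, and renaming of bound variables respects the class. The letter $\srt$ stands for $\Type$ or $\Kind$.

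A substitution is \emph{admissible} if it sends level variables to levels. Until Section~\ref{sec:lift}, only admissible substitutions are allowed, whether in $\beta$-steps, in instances of rules and equations, or in typing rules. They map levels to levels.

A signature $\Sigma$ is a list of declarations $c:A$ and definitions $c:A:=M$ with distinct names. A context $\Gamma$ is a list of declarations $x:A$ of distinct variables. A theory consists of a signature, a set $\mathcal R$ of rewrite rules and a set $\mathcal E$ of equations. We write $\red$ for a step, at any position, of $\beta$, of $\mathcal R$, or of $\delta$ (unfolding a definition). We write $\simeq$ for the congruence generated by the instances of $\mathcal E$. \emph{Conversion}, written $\equiv$, is the equivalence generated by $\red$ and $\simeq$. These relations are defined on all terms, typable or not, and are stable under substitution.

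\begin{figure}[ht]
\small
\begin{gather*}
\frac{}{-;-\WF}\qquad
\frac{\Sigma;-\vdash A:\srt}{\Sigma,c:A;-\WF}\qquad
\frac{\Sigma;-\vdash M:A}{\Sigma,c:A:=M;-\WF}\\[1.5ex]
\frac{\Gamma\vdash A:\Type}{\Gamma,x:A\WF}\qquad
\frac{\Gamma\WF\quad c:A\text{ or }c:A:=M\text{ in }\Sigma}{\Gamma\vdash c:A}\ \rul{Cons}\\[1.5ex]
\frac{\Gamma\WF\quad x:A\in\Gamma}{\Gamma\vdash x:A}\ \rul{Var}\qquad
\frac{\Gamma\WF}{\Gamma\vdash\Type:\Kind}\ \rul{Sort}\\[1.5ex]
\frac{\Gamma,x:A\vdash B:\srt}{\Gamma\vdash\Pi x{:}A.B:\srt}\ \rul{Prod}\qquad
\frac{\Gamma,x:A\vdash B:\srt\quad\Gamma,x:A\vdash M:B}{\Gamma\vdash\lambda x{:}A.M:\Pi x{:}A.B}\ \rul{Abs}\\[1.5ex]
\frac{\Gamma\vdash M:\Pi x{:}A.B\quad\Gamma\vdash N:A}{\Gamma\vdash M\,N:B\{N/x\}}\ \rul{App}\qquad
\frac{\Gamma\vdash M:A\quad\Gamma\vdash B:\srt\quad A\equiv B}{\Gamma\vdash M:B}\ \rul{Conv}
\end{gather*}
\caption{Typing rules. The signature is omitted where it does not change.}
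\label{fig:typing}
\end{figure}

Typing is defined in Figure~\ref{fig:typing}. We use the following textbook facts \cite{Bar,Bla01,Sai}. They are direct inductions on derivations, which need only that $\equiv$ is a congruence stable under substitution. In particular, they involve neither confluence nor injectivity.

\begin{proposition}[Structural properties]\label{prop:basic}\leavevmode
\begin{enumerate}
\item Weakening: a typing judgment remains derivable in any larger well-formed signature and context.
\item Substitution: if $\Gamma,x:A\vdash M:B$ and $\Gamma\vdash N:A$, with $\{N/x\}$ admissible, then $\Gamma\vdash M\{N/x\}:B\{N/x\}$.
\item Contexts: a derivation of $\Gamma,x:A\vdash M:B$ contains a smaller one of $\Gamma\vdash A:\Type$.
\item Well-sortedness: if $\Gamma\vdash M:T$, then $T=\Kind$ or $\Gamma\vdash T:\srt$ for some $\srt$. If $T=\Pi x{:}A.B$, then also $\Gamma\vdash A:\Type$ and $\Gamma,x:A\vdash B:\srt$ for some $\srt$.
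\item Inversion: let $\Gamma\vdash M:T$. If $M$ is a constant, $T$ is convertible to its declared type. If $M=\lambda x{:}A.N$, then $\Gamma,x:A\vdash N:B$ and $T\equiv\Pi x{:}A.B$ for some $B$. If $M=P\,N$, then $\Gamma\vdash P:\Pi x{:}A.B$, $\Gamma\vdash N:A$ and $T\equiv B\{N/x\}$ for some product $\Pi x{:}A.B$.
\end{enumerate}
\end{proposition}

\section{An informal look at the proof}\label{sec:look}

Consider first a toy problem. In the pure $\lambda$-calculus with a constant $c$, why does $c\,M=_\beta c\,N$ imply $M=_\beta N$? The usual answer is to look at a common reduct. Instead, give each variable $x$ a fresh companion $\bar x$ and put
\[
\tr x=\bar x,\qquad \tr{(\lambda x.M)}=\lambda x\,\bar x.\tr M,\qquad \tr{(M\,N)}=\tr M\,N\,\tr N .
\]
This map preserves $=_\beta$, whichever closed term we choose for $\tr c$. Moreover, a translated function receives an \emph{untranslated} copy of its argument. If we choose $\tr c=\lambda a\,\bar a.a$, then $\tr{(c\,M)}$ reduces to $M$ itself and $\tr{(c\,N)}$ to $N$, which solves the problem. We shall extract the components of a product in the same way. The images need not be typable, because conversion is untyped.

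The second idea concerns level variables. At its very end, the algorithm keeps the variables that occur in the type of the entry and sets the other variables of the body to $\lz$. But an instance of a unifier is still a unifier. So in the proof we can set \emph{all} the other variables to $\lz$ at the start, throughout the derivation. Every intermediate judgment then makes sense over the final list of level variables.

\section{The universe-polymorphic theory}\label{sec:upp}

The signature $\SU$ of \UPP{} is the following. It is well-formed by direct application of the typing rules.
\begin{gather*}
\Level:\Type\qquad \lz:\Level\qquad \ls:\Level\to\Level\qquad {\sqcup}:\Level\to\Level\to\Level\\
U:\Level\to\Type\qquad \El:\Pi i{:}\Level.\,U\,i\to\Type\qquad u:\Pi i{:}\Level.\,U\,(\ls\,i)\\
\pi:\Pi i{:}\Level.\,\Pi j{:}\Level.\,\Pi a{:}U\,i.\,(\El\,i\,a\to U\,j)\to U\,(i\sqcup j)
\end{gather*}
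There are two rewrite rules, whose instances are
\[
\El\,k\,(u\,l)\red U\,l,\qquad\qquad
\El\,k\,(\pi\,l\,m\,A\,B)\red\Pi x{:}\El\,l\,A.\,\El\,m\,(B\,x).
\]
In \cite{FBB}, the equations say that $\sqcup$ is associative, commutative and idempotent, and that $i\sqcup\lz\approx i$, $\ \ls\,(i\sqcup j)\approx\ls\,i\sqcup\ls\,j$ and $i\sqcup\ls\,i\approx\ls\,i$. Here $\mathcal E$ may be \emph{any} set of equations between levels. Throughout this section, $\Sigma$ is a well-formed signature extending $\SU$.

\subsection{Injectivity of products}

Abbreviate $\lambda x{:}\Type.M$ by $\lambda x.M$ (the annotation plays no role), and let $\langle M,N\rangle=\lambda p.\,p\,M\,N$ with $p$ fresh and ordinary. Give each variable $x$ of the terms under consideration its own fresh ordinary companion $\bar x$. Since a conversion is a finite chain of terms, the companions can be taken fresh for the whole chain. Define
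\begin{align*}
\tr x&=\bar x\quad(x\text{ ordinary}) & \tr{(M\,N)}&=\tr M\,N\,\tr N\\
\tr{(\lambda x{:}A.M)}&=\lambda x\,\bar x.\tr M & \tr{(\Pi x{:}A.B)}&=\langle A,\lambda x.B\rangle
\end{align*}
and, with all the displayed bound variables ordinary,
\begin{gather*}
\tr\El=\lambda v\,\bar v\,a\,\bar a.\,\bar a\qquad\quad
\tr\pi=\lambda v\,\bar v\,w\,\bar w\,a\,\bar a\,b\,\bar b.\,\langle\El\,v\,a,\ \lambda x.\,\El\,w\,(b\,x)\rangle\\
\tr\ls=\lambda v\,\bar v.\,\lz\qquad\quad
\tr\sqcup=\lambda v\,\bar v\,w\,\bar w.\,\lz\qquad\quad
\tr c=\tr M\quad\text{if }c:A:=M\in\Sigma .
\end{gather*}
Level variables, $\Type$, $\Kind$ and all remaining constants, including $\lz$, $U$ and $u$, are sent to $\lz$. The body of a definition is closed and mentions only earlier constants, so the map is well defined and each $\tr c$ is closed. Note that $\tr l\reds\lz$ for every level $l$.

\begin{lemma}\label{lem:conv}
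If $M\equiv N$, then $\tr M\equiv\tr N$.
\end{lemma}
\begin{proof}
First, for $\{N/x\}$ admissible, we have
\begin{equation}\label{eq:subst}
\tr{(M\{N/x\})}\equiv\tr M\{N/x,\tr N/\bar x\}
\end{equation}
by induction on $M$. If $M=x$ is ordinary, both sides are $\tr N$. If $M=x$ is a level variable, then $N$ is a level and \eqref{eq:subst} reads $\tr N\equiv\lz$. The image of any other atom contains neither $x$ nor $\bar x$. The compound cases follow from the induction hypothesis, as $\bar x$ does not occur in untranslated subterms.

Each compound clause builds the image of a term from its immediate subterms and their images. Hence the relation ``$M\equiv N$ and $\tr M\equiv\tr N$'' is a congruence, and it suffices to check the generators of $\equiv$.
\begin{itemize}
\item For $\delta$, the two sides have the same image.
\item For an instance of an equation, both sides are levels, so both images reduce to $\lz$.
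\item For $\beta$, by \eqref{eq:subst},
\[
\tr{((\lambda x{:}A.M)\,N)}=(\lambda x\,\bar x.\tr M)\,N\,\tr N\reds\tr M\{N/x,\tr N/\bar x\}\equiv\tr{(M\{N/x\})}.
\]
\item For the two rewrite rules, we have $\tr{(\El\,k\,M)}\reds\tr M$ for every $M$, and
\begin{gather*}
\tr{(u\,l)}=\lz\,l\,\tr l=\tr{(U\,l)},\\
\tr{(\pi\,l\,m\,A\,B)}\reds\langle\El\,l\,A,\ \lambda x.\,\El\,m\,(B\,x)\rangle=\tr{(\Pi x{:}\El\,l\,A.\,\El\,m\,(B\,x))}.\qedhere
\end{gather*}
\end{itemize}
\end{proof}

\begin{corollary}[Injectivity]\label{cor:inj}
If $\Pi x{:}A.B\equiv\Pi y{:}A'.B'$, then $A\equiv A'$, and $B\{N/x\}\equiv B'\{N/y\}$ whenever both substitutions are admissible.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:conv} gives $\langle A,\lambda x.B\rangle\equiv\langle A',\lambda y.B'\rangle$. Apply both sides to $\lambda a\,b.\,a$ for the first claim, and to $\lambda a\,b.\,b\,N$ for the second.
\end{proof}

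\subsection{Subject reduction}

Subject reduction follows from injectivity by the usual argument \cite{Bar,Sai,Bla20}, which we include for completeness.

\begin{proposition}\label{prop:sr}
If $\Gamma\vdash M:T$ and $M\red M'$, then $\Gamma\vdash M':T$.
\end{proposition}
\begin{proof}
Let $c$ have declared type $\Pi x_1{:}A_1\ldots\Pi x_n{:}A_n.B$ and let $\sigma=\{N_1/x_1,\ldots,N_n/x_n\}$ be admissible. By induction on $n$,
\begin{equation}\label{eq:spine}
\Gamma\vdash c\,N_1\ldots N_n:T\quad\text{implies}\quad T\equiv B\sigma\ \text{ and }\ \Gamma\vdash N_r:A_r\sigma\ \text{ for all }r.
\end{equation}
Indeed, the case $n=0$ is inversion. For $n>0$, inversion gives $c\,N_1\ldots N_{n-1}$ a product type whose domain is a type of $N_n$. By the induction hypothesis, this product is convertible to the one obtained from the declared type by $n-1$ uses of \rul{App}. Injectivity and \rul{Conv} give \eqref{eq:spine}.

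We now argue by induction on the derivation of $\Gamma\vdash M:T$. The case \rul{Conv} follows from the induction hypothesis, \rul{Var} and \rul{Sort} are vacuous, and \rul{Cons} (a $\delta$-step) follows by weakening.

\textbf{Cases Prod and Abs.} For a step in the body, use the induction hypothesis. For a step $A\red A'$ in the domain, Proposition~\ref{prop:basic}(3) and the induction hypothesis give $\Gamma\vdash A':\Type$. Weaken the premises to $\Gamma,y:A',x:A$, with $y$ of the same class as $x$. As $y$ has type $A$ by \rul{Conv}, we can substitute it for $x$. Then reapply the rule, followed by \rul{Conv} in the case of \rul{Abs}.

\textbf{Case App.} Here $M=P\,N$, $\Gamma\vdash P:\Pi x{:}A.B$, $\Gamma\vdash N:A$ and $T=B\{N/x\}$. By well-sortedness and substitution, $T$ has a sort, so it suffices to give $M'$ a type convertible to $T$.
\begin{itemize}
\item For a step inside $P$ or $N$, use the induction hypothesis and \rul{App}. (Levels do not reduce, so admissibility is preserved.)
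\item For a $\beta$-step at the root, $P=\lambda y{:}A'.Q$. Inversion gives $\Gamma,y:A'\vdash Q:B'$ with $\Pi y{:}A'.B'\equiv\Pi x{:}A.B$. By injectivity and \rul{Conv}, $\Gamma\vdash N:A'$. Hence $Q\{N/y\}$ has type $B'\{N/y\}$, which is convertible to $T$ by injectivity.
\item For a rewrite step at the root, apply \eqref{eq:spine} to $\El$ and then to $u$ or $\pi$. This gives $T\equiv\Type$ and $l:\Level$, and for the second rule also $m:\Level$, $A:U\,l$ and $B:\El\,l\,A\to U\,m$, in the notation of that rule. So the right-hand side has type $\Type$.\qedhere
\end{itemize}
\end{proof}

\begin{corollary}\label{cor:red}
If $\Gamma\vdash M:A$ and $A\reds B$, then $\Gamma\vdash M:B$.
\end{corollary}
\begin{proof}
If $A=\Kind$, then $B=A$. Otherwise $A$ has a sort, hence so has $B$, and \rul{Conv} applies.
\end{proof}

\section{The algorithm and its correctness}\label{sec:alg}

The input is a list $\Delta$ of declarations and definitions over the encoding of a pure type system, whose constants are $U_s$, $\El_s$, $u_s$ and $\pi_{s,s'}$. Its variables are ordinary, and the names it declares are distinct and not in $\SU$. We shall not need $\Delta$ to be well typed.

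Fix a set $\mathcal M\subsetneq\mathcal I$ of \emph{metavariables}. The function $\textsc{InsertMetas}$ replaces each occurrence of the four kinds of constants above by $U\,i$, $\El\,i$, $u\,i$ and $\pi\,i\,j$ respectively. It replaces each occurrence of a previously translated constant $c$ by $c\,i_1\ldots i_n$, where $n$ is the number of leading products over $\Level$ in its translated type. All inserted variables are fresh metavariables.

Figure~\ref{fig:cstr} computes sets $C$ of \emph{constraints} $l=l'$. There $\widehat M$ denotes the weak head normal form of $M$, when it exists, so that $M\reds\widehat M$. A \emph{level substitution} $\theta$ sends level variables to levels and fixes ordinary variables. We write $\theta\vDash C$ if $l\theta\simeq l'\theta$ for every constraint $l=l'$ of $C$. Let $\textsc{Unify}$ be any partial function that is \emph{sound}, meaning that $\textsc{Unify}(C)\vDash C$ whenever it is defined.

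\begin{figure}[ht]
\small
\begin{gather*}
\frac{l,l'\text{ levels}}{l\equiv^? l'\downarrow\{l=l'\}}\qquad
\frac{M\text{ is a variable, a constant, }\Type\text{ or }\Kind}{M\equiv^? M\downarrow\emptyset}\\[1.5ex]
\frac{M\equiv^? M'\downarrow C_1\quad\widehat N\equiv^?\widehat{N'}\downarrow C_2}{M\,N\equiv^? M'\,N'\downarrow C_1\cup C_2}\qquad
\frac{\widehat A\equiv^?\widehat{A'}\downarrow C_1\quad\widehat B\equiv^?\widehat{B'}\downarrow C_2\quad\mathsf Q\in\{\Pi,\lambda\}}{\mathsf Qx{:}A.B\equiv^?\mathsf Qx{:}A'.B'\downarrow C_1\cup C_2}\\[3ex]
\frac{c:A\text{ or }c:A:=M\text{ in }\Sigma}{\Gamma\vdash c\Rightarrow A\downarrow\emptyset}\ \textsc{Cons}\qquad
\frac{x:A\in\Gamma}{\Gamma\vdash x\Rightarrow A\downarrow\emptyset}\ \textsc{Var}\\[1.5ex]
\frac{i\in\mathcal M}{\Gamma\vdash i\Rightarrow\Level\downarrow\emptyset}\ \textsc{Lvl-Var}\qquad
\frac{}{\Gamma\vdash\Type\Rightarrow\Kind\downarrow\emptyset}\ \textsc{Sort}\\[1.5ex]
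\frac{\Gamma\vdash A\Leftarrow\Type\downarrow C_1\quad\Gamma,x:A\vdash B\Rightarrow_w\srt\downarrow C_2}{\Gamma\vdash\Pi x{:}A.B\Rightarrow\srt\downarrow C_1\cup C_2}\ \textsc{Prod}\\[1.5ex]
\frac{\Gamma\vdash A\Leftarrow\Type\downarrow C_1\quad\Gamma,x:A\vdash M\Rightarrow B\downarrow C_2\quad\Gamma,x:A\vdash B\Rightarrow_w\srt\downarrow C_3}{\Gamma\vdash\lambda x{:}A.M\Rightarrow\Pi x{:}A.B\downarrow C_1\cup C_2\cup C_3}\ \textsc{Abs}\\[1.5ex]
\frac{\Gamma\vdash M\Rightarrow_w\Pi x{:}A.B\downarrow C_1\quad\Gamma\vdash N\Leftarrow A\downarrow C_2}{\Gamma\vdash M\,N\Rightarrow B\{N/x\}\downarrow C_1\cup C_2}\ \textsc{App}\\[1.5ex]
\frac{\Gamma\vdash M\Rightarrow A\downarrow C_1\quad\widehat A\equiv^?\widehat B\downarrow C_2}{\Gamma\vdash M\Leftarrow B\downarrow C_1\cup C_2}\ \textsc{Check}
\end{gather*}
\caption{Constraint generation over $\Sigma$ \cite{FBB}. The notation $M\Rightarrow_w B$ means that $M\Rightarrow A$ for some $A$ with $\widehat A=B$.}
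\label{fig:cstr}
\end{figure}

The translation of the empty list is empty. Given $|\Delta|$, a further definition $c:A:=M$ is translated as follows, over the signature $\Sigma=\SU,|\Delta|$.
\begin{enumerate}
\item Let $A'=\textsc{InsertMetas}(A)$ and $M'=\textsc{InsertMetas}(M)$.
\item Derive $-\vdash A'\Rightarrow_w\srt\downarrow C_1$ and $-\vdash M'\Leftarrow A'\downarrow C_2$.
\item Let $\theta=\textsc{Unify}(C_1\cup C_2)$. Let $\vec\imath$ list the free level variables of $A'\theta$, and let $\tau$ send the other free level variables of $M'\theta$ to $\lz$.
\item Append to $|\Delta|$ the entry $c:\Pi\vec\imath{:}\Level.\,A'\theta:=\lambda\vec\imath{:}\Level.\,M'\theta\tau$.
\end{enumerate}
For a declaration $c:A$, omit everything that concerns $M$. If a step fails or diverges, the translation is undefined.

\begin{remark}
We follow the usual variable convention: the bound variables in a derivation are fresh, are not metavariables, and are neither moved nor introduced by the level substitutions applied to it. This asks nothing of $\textsc{Unify}$, because a run never goes under the binder of a level variable. Indeed, $\textsc{InsertMetas}$ creates no such binder and gives every constant all its level arguments. In the signature, these binders occur only as prefixes of types and bodies. The prefix of a type is consumed by \textsc{App}, and that of a body by the $\beta$-steps that follow its unfolding in a weak head reduction.
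\end{remark}

In the next lemma, $\Xi$ and $\rho$ stay fixed during the whole induction.

\begin{lemma}\label{lem:sound}
Let $\Sigma$ be a well-formed extension of $\SU$ and let $\Xi$ be the context $\vec\imath:\Level$. Let $\rho$ be a level substitution that sends every metavariable to a level with variables among $\vec\imath$. Suppose that $\rho\vDash C$ and, for (2) and (3), that $\Xi,\Gamma\rho$ is well-formed.
\begin{enumerate}
\item If $M\equiv^? N\downarrow C$, then $M\rho\equiv N\rho$.
\item If $\Gamma\vdash M\Rightarrow A\downarrow C$ or $\Gamma\vdash M\Rightarrow_w A\downarrow C$, then $\Xi,\Gamma\rho\vdash M\rho:A\rho$.
\item If $\Gamma\vdash M\Leftarrow B\downarrow C$ and $\Xi,\Gamma\rho\vdash B\rho:\srt$, then $\Xi,\Gamma\rho\vdash M\rho:B\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (1) is an induction on the derivation. The rule for levels is covered by $\rho\vDash C$. The others are covered by the facts that $\equiv$ is a congruence and $P\rho\equiv\widehat P\rho$.

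We prove (2) and (3) together by induction on the derivation. The claim for $\Rightarrow_w$ follows from the one for $\Rightarrow$ by Corollary~\ref{cor:red}, since $A\rho\reds\widehat A\rho$.

\textbf{Cases Cons, Var and Sort.} Apply the typing rule of the same name. The types in $\Sigma$ are closed, so $\rho$ does not affect them.

\textbf{Case Lvl-Var.} The level $i\rho$ has its variables in $\Xi$, so it has type $\Level$.

\textbf{Cases Prod and Abs.} As $\Type:\Kind$, the first premise gives $\Xi,\Gamma\rho\vdash A\rho:\Type$. Thus $\Xi,\Gamma\rho,x:A\rho$ is well-formed, and the remaining premises give those of \rul{Prod} or \rul{Abs}.

\textbf{Case App.} The first premise gives $M\rho$ the type $\Pi x{:}A\rho.B\rho$. By well-sortedness $A\rho$ has type $\Type$, so the second premise gives $N\rho$ the type $A\rho$. By \rul{App}, $(M\,N)\rho$ has type $B\rho\{N\rho/x\}=(B\{N/x\})\rho$.

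\textbf{Case Check.} The first premise gives $M\rho$ the type $A\rho$. By (1), $A\rho\equiv\widehat A\rho\equiv\widehat B\rho\equiv B\rho$, and \rul{Conv} applies.
\end{proof}

We can now prove the main theorem of \cite{FBB}, which is the following statement for their choice of $\mathcal E$.

\begin{theorem}[Correctness]\label{thm:main}
Let $\mathcal E$ be any set of equations between levels, and let $\textsc{Unify}$ be sound. If $|\Delta|$ is defined, then $\SU,|\Delta|;-\WF$.
\end{theorem}
\begin{proof}
By induction on $\Delta$. The empty case is the well-formedness of $\SU$. Suppose that $\Sigma=\SU,|\Delta|$ is well-formed and that steps 1--4 succeed on a further definition.

Let $\kappa$ send to $\lz$ every variable outside $\vec\imath$ that occurs in some $j\theta$ with $j\in\mathcal M$, and let $\rho=\theta\kappa$. Then $\rho$ sends each metavariable to a level over $\vec\imath$, and $\rho\vDash C_1\cup C_2$ because $\simeq$ is stable under substitution. Also $A'\rho=A'\theta$, by the choice of $\vec\imath$, and $M'\rho=M'\theta\tau$, because the level variables of $M'$ are metavariables. So parts (2) and (3) of Lemma~\ref{lem:sound} give in turn
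\[
\vec\imath:\Level\vdash A'\theta:\srt\qquad\text{and}\qquad\vec\imath:\Level\vdash M'\theta\tau:A'\theta .
\]
Discharging $\vec\imath$ with \rul{Prod} and \rul{Abs}, we obtain
\[
-\vdash\Pi\vec\imath{:}\Level.\,A'\theta:\srt\qquad\text{and}\qquad
-\vdash\lambda\vec\imath{:}\Level.\,M'\theta\tau:\Pi\vec\imath{:}\Level.\,A'\theta .
\]
The second judgment shows that the extended signature is well-formed. For a declaration, the first judgment is obtained in the same way and suffices.
\end{proof}

\section{Lifting the restriction on level variables}\label{sec:lift}

Call \emph{unrestricted} the system in which any term may be substituted for a level variable, in $\beta$-steps, rules, equations and typing. The Church--Rosser property of \cite{FBB} says that convertible terms have $\simeq$-related reducts. With their equations, it fails in this system:
\[
((\lambda x.x)\sqcup\lz)\,y\ \simeq\ (\lambda x.x)\,y\ \red\ y .
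\]
The outer terms are irreducible. They are not related by $\simeq$, since each equation has the same variables on both sides and so cannot erase the last abstraction of a term. Our proof, on the other hand, needs only a small change.

\begin{theorem}
For any set $\mathcal E$ of equations between levels, Corollary~\ref{cor:inj}, Proposition~\ref{prop:sr} and Theorem~\ref{thm:main} also hold in the unrestricted system.
\end{theorem}
\begin{proof}
Change three clauses of the map:
\[
\tr i=\bar\imath,\qquad\tr\ls=\lambda v\,\bar v.\,\ls\,\bar v,\qquad\tr\sqcup=\lambda v\,\bar v\,w\,\bar w.\,\bar v\sqcup\bar w .
\]
Then \eqref{eq:subst} holds for every substitution, as all variables are now treated alike. If $l$ is a level with variables among $\vec\imath$, induction on $l$ gives $\tr{(l\{\vec N/\vec\imath\})}\reds l\{\tr{\vec N}/\vec\imath\}$ for all terms $\vec N$. So, up to $\beta$, the map sends an instance of an equation to another instance of that equation. The remaining cases of Lemma~\ref{lem:conv} and all later proofs are unchanged, with the admissibility conditions dropped.
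\end{proof}

\section{Conclusion}

The correctness of predicativization follows from the structural properties of typing, one conversion-preserving map, and one instance of the unifier. The Church--Rosser property of \cite{FBB} remains useful for \emph{deciding} conversion, a question that our map does not address. Likewise, we have said nothing about the termination of the algorithm or the generality of the unifiers, on which correctness does not depend.

It would be interesting to know for which other \Dedukti{} theories the images of the constants can be chosen so that Lemma~\ref{lem:conv} holds. Such a choice is a certificate of injectivity that can be checked one rule at a time.

\end{document}
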